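# The price of additivity in distance based phylogenetic reconstructions over large alphabets

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** A distance formula derived from an oversimplified substitution model can give better trees than one derived from the correct model. Doerr, Gronau, Moran and Yavneh explained this by weighing a formula's *deviation from additivity* against its *stochastic noise*. Their analysis compares given formulas, and leaves open whether a better formula could make both errors small.

**Results:** We bound this tradeoff for all formulas at once. We consider homogeneous models on an even number $m$ of letters, with an unknown symmetric rate matrix. The total substitution rate of each letter and the inter-leaf times lie in fixed intervals, and no spectral gap is assumed. Let $\delta$ be small and $L=\ln(1/\delta)$. Any function of two sequences of length $k$ whose mean deviates from additivity by at most $\delta$ in all these models has worst-case normalized variance at least $\frac ck\max\{1,cLm/k\}^{cL}$, for a constant $c>0$. A bound of the same form is attained once $k$ exceeds a constant multiple of $L$.

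We then consider quartets whose internal edge has length at least $f$, where $f$ is small and $L=\ln(1/f)$. For methods that see only pairwise distances, computed without regard to the order of the sites or the names of the letters, the required sequence length is of order $f^{-2}+Lm^{1-\Theta(1/L)}$. The optimum over all methods is $\Theta(f^{-2}+\sqrt m/f)$.

**Conclusions:** In these models, short sequences force every low-noise distance to deviate from additivity. On four taxa, the distance-based methods above can need nearly the square of the optimal sequence length.

**Keywords:** Phylogenetic reconstruction, Deviation from additivity, Bias-variance tradeoff, Sequence length, Lower bounds

## Introduction

A distance-based method reconstructs a phylogenetic tree in two stages. It turns each pair of aligned sequences into a number, and then looks for a tree that fits these numbers. The first stage applies a *substitution rate (SR) function* [1] to the observed substitution frequencies. If this function is additive along the paths of the tree, then long enough sequences reveal the true topology [2]. Additivity is easy to obtain, since the LogDet distance [3,4] has it whatever the rate matrix. The difficulty is that formulas valid in many models tend to be noisy.

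It has long been observed that a simple but incorrect formula can outperform a correct one [5,6]. Doerr, Gronau, Moran and Yavneh [7] made this tradeoff quantitative. They defined the deviation from additivity of an SR function as its distance from the nearest affine function of evolutionary time. They then showed that, on data from Kimura's two-parameter (K2P) model, the low noise of the Jukes-Cantor (JC) formula often outweighs its deviation. They also remarked that additivity across many homogeneous models is usually paid for in noise. A comparison of particular formulas, however, cannot show that this price has to be paid.

In this paper we prove that it does, and determine how it grows with the number $m$ of letters. We keep the homogeneous setting of [7], and let the unknown rate matrix be any symmetric matrix whose total substitution rates lie in a fixed interval. Our first result is a lower bound on the noise of *every* function of two sequences whose mean has a given small deviation from additivity. For example, with $m^{1-\alpha}$ sites and $m$ large, bounded noise forces a worst-case deviation of at least $e^{-C/\alpha}$. Estimators that interpolate between the Hamming distance and LogDet show that the bound has the right form.

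Our second result shows that this is an obstacle to reconstruction itself. Suppose that a method sees only distances which do not depend on the order of the sites or the names of the letters. For a quartet with internal edge $m^{-\alpha}$, where $0<\alpha<\frac12$, the best such method needs $\Theta(m\log m)$ sites. With a small enough multiple of this number, it does hardly better than guessing in the worst case. Our third result is that the optimum over all methods is only $\Theta(m^{1/2+\alpha})$. It is attained by multiplying two estimated transition matrices *before* reducing them to a number.

Earlier negative results on distances mostly concern consistency. Misspecified corrections can lead to the wrong tree [8,9]. With unknown rate variation across sites, different trees can have the same pairwise distributions [10,11], or even the same site pattern distribution [12]. Several partitioned analyses are inconsistent when loci have bounded length [13]. The closest of these results to ours is that of Steel [11]. In our setting, unlike his, the pairwise distributions determine the tree and an exactly additive distance exists. The loss comes from summarizing each finite pairwise comparison separately. Our results also complement those of Roch [14], who showed that for a fixed alphabet distance methods can be very efficient in terms of the number of taxa.

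We draw on several known techniques. Matching the moments of two mixing distributions underlies [12], and is a standard route to lower bounds over large alphabets [15,16]. Lower bounds on bias-variance tradeoffs through information inequalities are developed in [17]. Our upper bound for distances adapts the cycle estimators for spectral moments of [18,19], and is a matrix analogue of Tajima's series estimator [20]. The product rule is related to the quadratic invariants of Cavender and Felsenstein [21]. Two features of the present problem require further arguments. First, additivity is only required up to an affine map that may depend arbitrarily on the model, so there is no fixed quantity to estimate. Second, the six distances of a quartet are correlated, and a method could exploit the correlations.

Section "Background" sets up the model and the definitions. Section "Deviation from additivity versus noise" proves the tradeoff for a single distance. Section "Performance of distance-based methods in quartet resolution" proves the two results on quartets. The Appendix contains a variance computation and extends the lower bounds to strictly positive rates.

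## Background

Throughout, we fix times $0<t_0<t_1$ and a number $\kappa>1$. The symbols $c$ and $C$ denote positive constants that depend only on $t_0,t_1,\kappa$ and may differ between occurrences. Numbered constants keep their values. "Sufficiently small" means smaller than such a constant.

### Substitution models

The alphabet has $m=2N$ letters, grouped into $N$ *classes* of two letters each. For DNA these are the purines and the pyrimidines. Let $\mathcal R_m$ be the set of symmetric $m\times m$ rate matrices $\mathbf R$ with $1\le-\mathbf R_{xx}\le\kappa$ for every letter $x$. In particular, $\mathcal R_4$ contains all the K2P unit rate matrices of [7].

Each $\mathbf R\in\mathcal R_m$ defines a homogeneous time-reversible model with uniform letter frequencies and transition matrices $\mathbf P(t)=e^{t\mathbf R}$. The eigenvalues $\lambda_1,\dots,\lambda_m$ of $-\mathbf R$ lie in $[0,2\kappa]$, and their average $\bar\lambda$ is at least $1$.

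Sequences have $k$ sites, which evolve independently. In two sequences separated by time $t$, a site shows the letters $(x,y)$ with probability $\mathbf P(t)_{xy}/m$. The *count matrix* of the two sequences records how many sites show each pair of letters. A count matrix of $n$ sites, multiplied by $m/n$, is an unbiased estimate of $\mathbf P(t)$. We call it an *empirical transition matrix*.

### Deviation and noise

A *distance estimator* $\widehat\Delta$ is any real-valued function of two sequences of length $k$. It may be designed for the given values of $m,k,t_0,t_1,\kappa$ and for the desired accuracy.

**Definition 1** (Deviation and noise). *An estimator $\widehat\Delta$ is $(\delta,\sigma)$-additive if for every $\mathbf R\in\mathcal R_m$ there are $a_{\mathbf R}>0$ and $b_{\mathbf R}\in\mathbb R$ such that, for all $t\in[t_0,t_1]$,*

$$
\big|\mathbb E_{\mathbf R,t}\widehat\Delta-a_{\mathbf R}t-b_{\mathbf R}\big|\le a_{\mathbf R}\delta,
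\qquad
\operatorname{Var}_{\mathbf R,t}\widehat\Delta\le a_{\mathbf R}^2\sigma^2. \tag{1}
$$

*We write $V(m,k,\delta)$ for the infimum of the values $\sigma^2$ for which a $(\delta,\sigma)$-additive estimator exists.*

Thus $\delta$ bounds the deviation from additivity, in the sense of [7], of the mean of $\widehat\Delta$. The number $\sigma$ bounds the noise in the same units of time. In [7] both quantities are evaluated through large-$k$ approximations. We use the exact mean and variance, because those approximations break down for large alphabets. For instance, when $k<m$ every count matrix is singular, so the LogDet formula cannot be evaluated.

### Quartets and distance-based methods

Let $\mathcal Q(f)$ be the set of quartet trees on the leaves $1,2,3,4$ whose internal edge has length at least $f$ and whose six inter-leaf times $t_{ij}$ lie in $[t_0,t_1]$. The *accuracy* of a method is the infimum, over $\mathcal Q(f)$ and $\mathcal R_m$, of the probability that it returns the true split. The four-point method (FPM) returns the split $(ij|i'j')$ that minimizes $\widehat\Delta_{ij}+\widehat\Delta_{i'j'}$.

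**Definition 2** (Distance-based method). *An estimator is neutral if it depends only on the count matrix, and is unchanged when the $N$ classes are permuted in the same way in both sequences. A distance-based method is any rule, possibly randomized, whose input consists of the values of any collection of neutral estimators on the pairs of leaves.*

Every function of the count matrix that ignores the names of the letters is neutral. This includes the JC and LogDet formulas, with any fixed value assigned where they are undefined. Kimura's formula and the transversion distance are neutral too. Since the collection is arbitrary, a method may use some distances to decide which others to trust. The definition does not cover methods that first fit a full rate matrix to the whole alignment. Some restriction is necessary, because an unrestricted real number can encode both sequences.

Let $K_{\rm dist}(m,f)$ be the least $k$ for which some distance-based method has accuracy at least $2/3$. Let $K_{\rm all}(m,f)$ be the corresponding number for methods that see the whole alignment.

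## Deviation from additivity versus noise

**Theorem 3.** *Let $\delta>0$ be sufficiently small and let $L=\ln(1/\delta)$. For all even $m$ and all $k\ge1$,*

$$
V(m,k,\delta)\ \ge\ \frac ck\,\max\Big\{1,\frac{cLm}{k}\Big\}^{cL}. \tag{2}
$$

*If $k\ge CL$, then also*

$$
V(m,k,\delta)\ \le\ \frac Ck\,\max\Big\{1,\frac{CLm}{k}\Big\}^{CL}. \tag{3}
$$

The noise can therefore have its usual order $k^{-1/2}$ when $k$ is a large multiple of $m\ln(1/\delta)$. When $k$ is a small multiple of this number, the noise is larger by a power of $1/\delta$. If $k\le m^{1-\alpha}$ for a fixed $\alpha\in(0,1)$ and $m$ is large, then (2) shows that $\sigma\le1$ forces $\delta\ge e^{-C/\alpha}$.

### Hiding a change in evolutionary time

All our lower bounds use the following models. For $\mathbf r\in[1,\kappa]^N$, let $\mathbf R(\mathbf r)\in\mathcal R_m$ have rate $r_q$ between the two letters of class $q$, and rate zero between classes. This is a Kimura-type model without transversions, in which each class has its own transition rate. The Appendix shows that small positive transversion rates do not affect our results.

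In this model each site is assigned a uniformly random class, which is the same at all leaves. The letter within class $q$ is a bit, which changes along an edge of length $t$ with probability $\frac12(1-e^{-2r_qt})$.

Let $\mathcal A$ consist of the six pairs of leaves and the set $\{1,2,3,4\}$. The *length vector* $\tau\in\mathbb R^{\mathcal A}$ of a quartet has coordinates $\tau_{ij}=t_{ij}$, and $\tau_{1234}$ is the total length of the external edges. At rate $r$, the four bits of a site have the distribution

$$
\pi_{r,\tau}(x)=\frac1{16}\Big(1+\sum_{A\in\mathcal A}(-1)^{\sum_{i\in A}x_i}\,e^{-2r\tau_A}\Big). \tag{4}
$$

This is the usual Fourier expansion of the two-state model [22]. The mean of $(-1)^{\sum_{i\in A}x_i}$ is zero for odd $|A|$. For even $|A|$, it is the product of $e^{-2rt}$ over the edges that divide $A$ into two odd parts.

For a finitely supported signed measure $\nu$ on rates, write $\widetilde\nu(u)=\sum_r\nu(r)e^{-2ru}$. The next lemma shows that a small change in the length vector can be hidden, up to order $D$, by a change in the distribution of rates.

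**Lemma 4.** *There is a constant $C_1$ with the following property. Let $D\ge1$ be an integer and let $\varepsilon=e^{-C_1D}$. Then there are lengths $\ell_1,\dots,\ell_4\in[t_0/2+\varepsilon,\ t_1/2-\varepsilon]$ with $|\ell_3-\ell_4|\ge\varepsilon$, and a set $\Gamma\subset[1,\kappa]$ of $7D+1$ rates, such that the following holds for $s_A=\sum_{i\in A}\ell_i$.*

*For each $\tau\in\mathbb R^{\mathcal A}$ with $\|\tau-s\|_\infty\le\varepsilon$ there is a probability distribution $\mu_\tau$ on $\Gamma$, depending smoothly on $\tau$, such that $\mu_s$ is uniform and*

$$
\widetilde\mu_\tau(d\tau_A)=\widetilde\mu_s(ds_A)\qquad(A\in\mathcal A,\ d=0,\dots,D), \tag{5}
$$

$$
\|\mu_\tau-\mu_{\tau'}\|_1\le\|\tau-\tau'\|_\infty/\varepsilon. \tag{6}
$$

*Proof.* We first choose the lengths. Let $J$ be the middle third of $[t_0/2,t_1/2]$, and let $\gamma=\min\{t_0,|J|\}/(50D^2)$. Draw the $\ell_i$ independently and uniformly from $J$. If $A\ne A'$, some leaf belongs to exactly one of these sets. Hence, for $1\le d,d'\le D$,

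$$
\Pr\big(|ds_A-d's_{A'}|<\gamma\big)\le2\gamma/|J|.
$$

There are $21D^2$ such events, so we can fix lengths for which none occurs. In particular, $|\ell_3-\ell_4|=|s_{13}-s_{14}|\ge\gamma$. We take $C_1$ large enough that $\varepsilon\le\gamma/(4D)$ for all $D$. The lengths then have the stated properties.

Put $M=7D$ and let $\|\tau-s\|_\infty\le\varepsilon$. The set of nodes

$$
U=\{d\tau_A:A\in\mathcal A,\ 0\le d\le D\}\subset[0,2Dt_1]
$$

has $M+1$ points, any two of which are at least $\gamma/2$ apart. It is a union of seven arithmetic progressions, each with step at least $t_0$.

Fix $u\in U$. For every integer $g\ge1$, at most $14g$ nodes are at distance less than $gt_0$ from $u$. So for $n\ge15$, the $n$th nearest of the other nodes is at distance at least $\lfloor(n-1)/14\rfloor t_0\ge nt_0/28$. For $n\le14$, that distance is at least $\gamma/2\ge(\gamma/t_0)\,nt_0/28$. Therefore

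$$
\prod_{u'\in U\setminus\{u\}}|u-u'|\ \ge\ (\gamma/t_0)^{14}\,M!\,(t_0/28)^M.
$$

Let $h=(\kappa-1)/M$, let $\Gamma=\{1+gh:g=0,\dots,M\}$, and put $w_u=e^{-2hu}$. Since $2hu\le C$ on $U$, we have $|w_u-w_{u'}|\ge c|u-u'|/M$. Using $M!\ge(M/e)^M$, we get

$$
\prod_{u'\ne u}|w_u-w_{u'}|\ge e^{-CD}.
$$

A signed measure $\nu$ on $\Gamma$ corresponds to the polynomial $S(w)=\sum_{g=0}^M\nu(1+gh)w^g$, and $\widetilde\nu(u)=e^{-2u}S(w_u)$. By Lagrange interpolation, every list of values of $\widetilde\nu$ on $U$ is attained by exactly one $\nu$. The absolute values of the coefficients of $\prod_{u'\ne u}(w-w_{u'})$ sum to at most $2^M$. Hence

$$
\|\nu\|_1\le\sum_{u\in U}\frac{2^Me^{2u}|\widetilde\nu(u)|}{\prod_{u'\ne u}|w_u-w_{u'}|}\le e^{CD}\max_{u\in U}|\widetilde\nu(u)|. \tag{7}
$$

Let $\mu_s$ be uniform on $\Gamma$, and define $\mu_\tau$ as the unique signed measure satisfying (5). It has total mass one, by the case $d=0$. It is smooth in $\tau$, because it solves a nonsingular linear system with smooth coefficients.

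Suppose that $\mu_{\tau'}$ is a probability distribution, so that $\widetilde\mu_{\tau'}$ is $2\kappa$-Lipschitz on $[0,\infty)$. For $\nu=\mu_\tau-\mu_{\tau'}$, equation (5) gives

$$
|\widetilde\nu(d\tau_A)|=|\widetilde\mu_{\tau'}(d\tau'_A)-\widetilde\mu_{\tau'}(d\tau_A)|\le2\kappa D\|\tau-\tau'\|_\infty.
$$

By (7), $\|\mu_\tau-\mu_{\tau'}\|_1\le e^{C_0D}\|\tau-\tau'\|_\infty$, where $C_0$ does not depend on $C_1$. Increase $C_1$ so that $e^{C_0D}\varepsilon\le1/(M+1)$ for all $D$. The case $\tau'=s$ now shows that every $\mu_\tau$ is nonnegative. The last bound therefore holds for all $\tau,\tau'$, and it implies (6). □

**Note.** Consider $j\le D$ sites of one class, in two sequences separated by time $\tau_A$. Given the rate $r$, the probability of any outcome is a product of $j$ factors $\frac14(1\pm e^{-2r\tau_A})$. This is a polynomial of degree $j$ in $e^{-2r\tau_A}$. Hence, if $r$ is drawn from $\mu_\tau$, then by (5) the joint distribution of these sites *does not depend on $\tau$*.

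### The lower bound

The idea is to increase one inter-leaf time while adjusting the rates as in Lemma 4. The mean of a nearly additive estimator has to respond to this change. It can do so only through classes that contain more than $D$ sites. When such classes are rare, this requires a large variance.

*Proof of (2).* Let $\widehat\Delta$ be $(\delta,\sigma)$-additive. First take $\mathbf R=\mathbf R(1,\dots,1)$. The Fisher information about $t\in[t_0,t_1]$ is at most $Ck$. By the Cramér-Rao inequality, the mean of $\widehat\Delta$ has derivative at most $a_{\mathbf R}\sigma\sqrt{Ck}$. By (1), this mean increases by at least $a_{\mathbf R}(t_1-t_0-2\delta)$ across the interval. Thus

$$
\sigma^2\ge c/k. \tag{8}
$$

Now apply Lemma 4 with $D=\lfloor L/(2C_1)\rfloor$. For small $\delta$ we have $D\ge1$, $D\ge cL$ and $\varepsilon\ge\sqrt\delta\ge32\delta$. For $u\in[0,\varepsilon]$, let $\tau(u)$ agree with $s$ except that $\tau_{12}(u)=s_{12}+u$. Draw $r_1,\dots,r_N$ independently from $\mu_{\tau(u)}$, and put $\mathbf R=\mathbf R(\mathbf r)$.

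For a pair $A$, let $g_A(u)$ be the average over $\mathbf r$ of $\mathbb E_{\mathbf R,\tau_A(u)}\widehat\Delta$. Let $a(u)$ and $b(u)$ be the averages of $a_{\mathbf R}$ and $b_{\mathbf R}$, and let $a^*=\max_ua(u)>0$. Averaging (1) gives

$$
|g_A(u)-a(u)\tau_A(u)-b(u)|\le a^*\varepsilon/32. \tag{9}
$$

We next bound the derivative of $g_A$. Let $j_q$ be the number of sites in class $q$, and let $y_q$ list the pairs of bits at these sites. Let $p_{j,r,t}$ be the distribution of such a list for $j$ sites, rate $r$ and time $t$. Define

$$
\bar p_{j,u}=\sum_{r\in\Gamma}\mu_{\tau(u)}(r)\,p_{j,r,\tau_A(u)},
\qquad
\psi_q=\frac{\partial_u\bar p_{j_q,u}(y_q)}{p_{j_q,r_q,\tau_A(u)}(y_q)},
\qquad
\Psi=\sum_{q=1}^N\psi_q.
$$

Given the assignment of sites to classes, the data averaged over $\mathbf r$ have distribution $\prod_q\bar p_{j_q,u}(y_q)$. For fixed $\mathbf r$, multiplying the probability of the data by $\psi_q$ replaces its $q$th factor by $\partial_u\bar p_{j_q,u}(y_q)$. The product rule therefore gives

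$$
g_A'(u)=\mathbb E_{\mathbf r}\,\mathbb E_{\mathbf R,\tau_A(u)}\big[\widehat\Delta\,\Psi\big]. \tag{10}
$$

Given $\mathbf r$ and the assignment, the $\psi_q$ are independent. They have mean zero, since $\sum_y\partial_u\bar p_{j,u}(y)=0$. By the Note, $\psi_q=0$ when $j_q\le D$. When $j_q=j>D$, the numerator of $\psi_q$ is at most $1/\varepsilon+\kappa j$ in absolute value, by (6). The denominator is at least $((1-e^{-2t_0})/4)^j$, so $\psi_q^2\le e^{Cj}$. For every $\mathbf r$ we thus have

$$
\mathbb E_{\mathbf R,\tau_A(u)}\Psi^2\le N\sum_{j>D}\binom kjN^{-j}e^{Cj}\le N\sum_{j>D}z^j,
\qquad z=\frac{C_2k}{DN},
$$

for a suitable constant $C_2$.

Assume that $z\le\frac12$, so that this is at most $I=2Nz^{D+1}$. Since $\Psi$ has mean zero for each fixed $\mathbf r$, the inner expectation in (10) is a covariance. The Cauchy-Schwarz inequality and (1) give $|g_A'(u)|\le a^*\sigma\sqrt I$.

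We claim that $\sigma\sqrt I\ge1/16$. Otherwise each $g_A$ varies by at most $a^*\varepsilon/16$ on $[0,\varepsilon]$. Compare $g_{13}-g_{14}$ at $u=\varepsilon$ with its value at a point where $a(u)=a^*$. By (9),

$$
(a^*-a(\varepsilon))\,|\ell_3-\ell_4|\le2\cdot\frac{a^*\varepsilon}{16}+4\cdot\frac{a^*\varepsilon}{32}=\frac{a^*\varepsilon}4.
$$

Hence $a(\varepsilon)\ge\frac34a^*$. Now consider $G=g_{12}+g_{34}-g_{13}-g_{24}$. As $s_{12}+s_{34}=s_{13}+s_{24}$, inequality (9) gives $|G(u)-a(u)u|\le a^*\varepsilon/8$. It follows that $G(\varepsilon)-G(0)\ge a^*\varepsilon/2$. But $G$ varies by at most $a^*\varepsilon/4$. This contradiction proves the claim.

So when $z\le\frac12$,

$$
\sigma^2\ge\frac1{512Nz^{D+1}}\ge\frac ck\,z^{-D}.
$$

Together with (8), this gives $\sigma^2\ge\frac ck\max\{1,1/(2z)\}^D$ for all $k$. Since $D\ge cL$ and $1/(2z)\ge cLm/k$, we obtain (2). □

### Tightness of the lower bound

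We use the following variance bound, which is proved in the Appendix.

**Lemma 5.** *Let $\widehat{\mathbf P}_1,\dots,\widehat{\mathbf P}_d$ be independent empirical transition matrices, each based on $n$ sites, with means $\mathbf P_1,\dots,\mathbf P_d$. Let $\mathbf E_g=\widehat{\mathbf P}_g-\mathbf P_g$, and let $\mathbf H_1,\dots,\mathbf H_d$ be fixed matrices of spectral norm at most $\rho$. Then $Z=\frac1m\operatorname{tr}\prod_g(\mathbf H_g+\mathbf E_g)$ has mean $\frac1m\operatorname{tr}\prod_g\mathbf H_g$, and*

$$
\operatorname{Var}Z\le\frac{(\rho^2+m/n)^d-\rho^{2d}}m\le\frac dn\Big(\rho^2+\frac mn\Big)^{d-1}.
$$

*Proof of (3).* For $t\le t_1$, the eigenvalues of $\mathbf I-\mathbf P(t)$ lie in $[0,\rho]$, where $\rho=1-e^{-2\kappa t_1}<1$. The LogDet distance has the expansion

$$
\bar\lambda t=-\frac1m\ln\det\mathbf P(t)=\sum_{d\ge1}\frac{\operatorname{tr}\big[(\mathbf I-\mathbf P(t))^d\big]}{dm}.
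$$

Let $D\le k$. For each $d\le D$, take $d$ disjoint groups of $\lfloor k/d\rfloor$ sites, with empirical transition matrices $\widehat{\mathbf P}_1,\dots,\widehat{\mathbf P}_d$. Put $Z_d=\frac1m\operatorname{tr}\prod_g(\mathbf I-\widehat{\mathbf P}_g)$.

Let $\widehat\Delta_D$ be the average of $\sum_{d\le D}Z_d/d$ over all orderings of the sites. Averaging preserves the mean, does not increase the variance, and makes the estimator neutral. The first of these estimators, $\widehat\Delta_1$, is the fraction of sites at which the sequences differ. Bounding the tail of the series gives

$$
\big|\mathbb E\widehat\Delta_D-\bar\lambda t\big|\le\rho^{D+1}/(1-\rho). \tag{11}
$$

By Lemma 5 with $\mathbf H_g=\mathbf P(t)-\mathbf I$ and $n\ge k/(2d)$, the standard deviation of $Z_d/d$ is at most $\sqrt{2/k}\,(\rho^2+2Dm/k)^{(d-1)/2}$. With $\theta=(1+\rho^2)/2<1$, we have $\rho^2+2Dm/k\le\theta\max\{1,CDm/k\}$. Summing the standard deviations over $d$ gives

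$$
\operatorname{Var}\widehat\Delta_D\le\frac Ck\max\Big\{1,\frac{CDm}k\Big\}^{D-1}. \tag{12}
$$

Take $a_{\mathbf R}=\bar\lambda\ge1$ and $b_{\mathbf R}=0$. Choose $D=\lceil CL\rceil$ so that the right side of (11) is at most $\delta$. Then (12) gives (3). □

## Performance of distance-based methods in quartet resolution

Theorem 3 does not by itself rule out accurate reconstruction. A large variance may come from rare events, and the errors of different distances may cancel. We now show that neither possibility helps a distance-based method.

**Theorem 6.** *Let $f>0$ be sufficiently small and let $L=\ln(1/f)$. For all even $m$,*

$$
c\big(f^{-2}+Lm^{1-C/L}\big)\ \le\ K_{\rm dist}(m,f)\ \le\ C\big(f^{-2}+Lm^{1-c/L}\big).
$$

*Moreover, if $k\le cLm^{1-C/L}$, then every distance-based method has accuracy at most $\frac13+f^c$.*

The main tool concerns samples from $\Omega^4$, where $\Omega$ is a finite set. The *pair tables* of such a sample record, for each of the six pairs of coordinates, how often each element of $\Omega^2$ occurs there. It is essential that the following bound does not grow with the sample size.

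**Lemma 7.** *Let $P$ and $P'$ be distributions on $\Omega^4$ with the same six two-dimensional marginals. Suppose that both give every point probability at least $p>0$. For every $n$, the distributions of the pair tables of $n$ independent samples from $P$ and from $P'$ are within total variation distance $288\|P-P'\|_1/p$.*

*Proof.* Let $v(\omega)$ be the vector of pair tables of the single point $\omega\in\Omega^4$. The tables of a sample are the sum of these vectors. Let $\chi$ be the indicator of any set of integer vectors.

Change the distribution of the samples from $P$ to $P'$, one sample at a time. Up to sign, each step changes the mean of $\chi$ by

$$
\sum_\omega\big(P(\omega)-P'(\omega)\big)F(v(\omega)),\qquad F(x)=\mathbb E\,\chi(W+x), \tag{13}
$$

where $W$ is the sum of the other $n-1$ vectors. Let $\zeta=4/(np)$. It suffices to bound (13) in absolute value by $72\zeta\|P-P'\|_1$.

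We first show that $F$ is almost affine. For $y=v(\omega_1)-v(\omega_2)$, $y'=v(\omega_3)-v(\omega_4)$ and every integer vector $x$, we claim that

$$
|F(x+y+y')-F(x+y)-F(x+y')+F(x)|\le\zeta. \tag{14}
$$

We may assume that $\omega_1\ne\omega_2$ and $\omega_3\ne\omega_4$. Each point then occurs at most twice among $\omega_1,\dots,\omega_4$. Hence a sample from $P$ or $P'$ can be generated in one of three ways:

- with probability $p$, by a fair choice between $\omega_1$ and $\omega_2$;
- with probability $p$, by a fair choice between $\omega_3$ and $\omega_4$;
- otherwise, from a residual distribution.

Condition on the way each sample is generated, and on the residual samples. Then $W$ is a constant plus $By+B'y'$, where $B\sim\mathrm{Bin}(n_1,\frac12)$ and $B'\sim\mathrm{Bin}(n_2,\frac12)$ are independent.

The $\ell_1$ distance between $\mathrm{Bin}(n_1,\frac12)$ and its shift by one is twice its largest probability, which is at most $2/\sqrt{n_1+1}$. Summation by parts in both variables bounds the conditional version of the left side of (14) by $4/\sqrt{(n_1+1)(n_2+1)}$. Both $n_1$ and $n_2$ have distribution $\mathrm{Bin}(n-1,p)$, so $\mathbb E[1/(n_i+1)]\le1/(np)$. The Cauchy-Schwarz inequality now gives (14).

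Next consider a *cube* in $\Omega^4$, obtained by fixing one coordinate and choosing two values for each of the other three. Each entry of $v(\omega)$ depends on only two coordinates. Hence $v$ has the same sum over the four even corners of the cube as over the four odd corners.

Fix $o\in\Omega^4$ and put $x=v(o)$. For any four vectors $y_i$ of the form $v(\omega)-x$, telescoping and six applications of (14) give

$$
\Big|F\Big(x+\sum_iy_i\Big)-F(x)-\sum_i\big(F(x+y_i)-F(x)\big)\Big|\le6\zeta.
$$

Apply this to the even corners and to the odd corners, and subtract. The alternating sum of $G=F\circ v$ over any cube is thus at most $12\zeta$ in absolute value.

Finally, let $\omega^S$ agree with $\omega$ on $S\subseteq\{1,2,3,4\}$ and with $o$ elsewhere. By inclusion-exclusion,

$$
G=\sum_SG_S,\qquad G_S(\omega)=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}G(\omega^{S'}).
$$

The terms with $|S|\le2$ contribute nothing to (13), because the two-dimensional marginals agree. Each of the four terms with $|S|=3$ is an alternating sum over a cube. The term with $|S|=4$ is a difference of two such sums. Together these five terms are at most $72\zeta$ in absolute value, as required. □

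### Three quartets that distances cannot separate

Given $D$, take the lengths $\ell_i$ of Lemma 4, and assume that $2f\le\varepsilon$. Let $T_0$ be the star tree with these four edge lengths. Its length vector is $s$.

For $i\in\{2,3,4\}$, obtain $T_i$ by shortening the external edges of leaves $1$ and $i$ by $f$, and inserting an internal edge of length $f$ that separates these two leaves from the others. The trees $T_2,T_3,T_4$ belong to $\mathcal Q(f)$ and have the three different splits. The length vector of $T_i$ is $s$, with the coordinates $\{1,i\}$ and $\{1,2,3,4\}$ lowered by $2f$.

For $i\in\{0,2,3,4\}$, let $\mu_i$ be the distribution that Lemma 4 assigns to the length vector of $T_i$. In *experiment $i$*, we draw the rates $r_q$ independently from $\mu_i$, and evolve $k$ sites on $T_i$ under $\mathbf R(\mathbf r)$. The assignment of sites to classes has the same distribution in all four experiments. Given this assignment, the classes are independent. Let $P_{i,j}$ be the distribution, in experiment $i$, of the bits of a class with $j$ sites. It is a distribution on $\Omega^4$ with $\Omega=\{0,1\}^j$.

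All external edges have length at least $t_0/2$. So at every rate in $[1,\kappa]$, each pattern of four bits has probability at least $p_0=((1-e^{-t_0})/2)^4$. By (4), the pattern distributions of $T_i$ and $T_0$ at any such rate are within $\ell_1$ distance $8\kappa f$. Together with (6), this gives

$$
\min_\omega P_{i,j}(\omega)\ge p_0^{\,j},\qquad\|P_{i,j}-P_{0,j}\|_1\le2f/\varepsilon+8\kappa fj. \tag{15}
$$

*Proof of Theorem 6.* We begin with the last assertion. Fix an assignment in which every class has at most $D$ sites. For each $j\le D$, the classes with exactly $j$ sites form an independent sample from $P_{i,j}$.

The count matrix of a pair of leaves is block diagonal, with one block for each class. The pair tables of the $D$ samples determine the multiset of these blocks. They therefore determine the value of every neutral estimator on every pair of leaves.

By the Note after Lemma 4, $P_{i,j}$ and $P_{0,j}$ have the same two-dimensional marginals. Apply Lemma 7 and (15) to each of the $D$ independent samples. Given the assignment, the outputs of a distance-based method in experiments $i$ and $0$ are within total variation distance

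$$
\sum_{j=1}^D288\,p_0^{-j}\big(2f/\varepsilon+8\kappa fj\big)\le fe^{C_3D}.
$$

Here we choose the constant $C_3$ so that also $e^{C_3D}\ge2/\varepsilon$ for all $D\ge1$. Now set $D=\lfloor L/(2C_3)\rfloor$, which is positive for small $f$. Then $fe^{C_3D}\le\sqrt f$, and the assumption $2f\le\varepsilon$ holds.

The probability that some class has more than $D$ sites is at most

$$
N\binom k{D+1}N^{-(D+1)}\le N\Big(\frac{ek}{(D+1)N}\Big)^{D+1}.
$$

This is at most $e^{-(D+1)}\le f^{1/(2C_3)}$ whenever $k\le e^{-2}(D+1)N^{1-1/(D+1)}$. In particular, this bound holds when $k\le cLm^{1-2C_3/L}$.

In experiment $0$, the probabilities of returning the three splits sum to at most one, for every assignment. So the success probability, averaged over experiments $2,3,4$, is at most $\frac13+\sqrt f+f^{1/(2C_3)}$. For small $f$ this is at most $\frac13+f^c$. Some tree $T_i$ and some matrix $\mathbf R(\mathbf r)$ give a success probability no larger than this average.

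This proves the last assertion, and hence $K_{\rm dist}\ge cLm^{1-C/L}$. The remaining bound $K_{\rm dist}\ge cf^{-2}$ holds for all methods, and is proved in Theorem 8 below.

For the upper bound, apply FPM to $\widehat\Delta_D$. Choose $D=\lceil CL\rceil\ge L$ so that the bias in (11) is at most $f/4$. For the distances $\bar\lambda t_{ij}$, the sum belonging to the true split is smaller than the other two sums by at least $2f$. So FPM succeeds if each of the six estimates differs from its mean by less than $f/4$.

By Chebyshev's inequality, this has probability at least $2/3$ if each variance is at most $f^2/288$. By (12), it suffices that

$$
k\ge Cf^{-2}\qquad\text{and}\qquad k^D\ge Cf^{-2}(CDm)^{D-1}.
$$

Since $f^{-2/D}\le e^2$, the second condition holds when $k\ge CDm^{1-1/D}$. This also ensures $k\ge D$, and gives the stated bound. □

### Multiplying before measuring

FPM needs additivity because it reduces two matrices to numbers and then adds the numbers. In a homogeneous model the two times can instead be added exactly, through the identity

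$$
\mathbf P(t_{12})\mathbf P(t_{34})=\mathbf P(t_{12}+t_{34}).
$$

After that, any strictly monotone function of time serves to compare the three splits.

The *product rule* uses two disjoint groups of $n=\lfloor k/2\rfloor$ sites, with empirical transition matrices $\widehat{\mathbf P}_{ij}$ and $\widehat{\mathbf P}'_{ij}$. It returns the split $(ij|i'j')$ with the largest score

$$
\frac1m\operatorname{tr}\big(\widehat{\mathbf P}_{ij}\widehat{\mathbf P}'_{i'j'}\big).
$$

**Theorem 8.** *For sufficiently small $f>0$ and all even $m$,*

$$
c\Big(\frac1{f^2}+\frac{\sqrt m}f\Big)\ \le\ K_{\rm all}(m,f)\ \le\ C\Big(\frac1{f^2}+\frac{\sqrt m}f\Big).
$$

*The product rule attains the upper bound.*

*Proof.* The score of $(ij|i'j')$ has mean $\varphi(t_{ij}+t_{i'j'})$, where $\varphi(t)=\frac1m\sum_xe^{-\lambda_xt}$. For $0\le t\le2t_1$ we have $-\varphi'(t)\ge\bar\lambda e^{-4\kappa t_1}\ge c$. So the mean score of the true split exceeds the other two by at least $cf$. By Lemma 5 with $\mathbf H_g=\mathbf P_g$, $d=2$ and $\rho=1$, each score has variance at most $2/n+m/n^2$. Chebyshev's inequality gives the upper bound.

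For the lower bound, consider experiments $2$ and $3$ with $D=1$. Then $\varepsilon$ is a constant and $\Gamma$ has eight points. Equation (5) holds for all seven sets in $\mathcal A$, so (4) gives $P_{2,1}=P_{3,1}$. A class with a single site thus does not distinguish the two experiments.

By (6), $\mu_2$ and $\mu_3$ are within $O(f)$ of the uniform distribution on $\Gamma$. At each rate, the pattern distributions of $T_2$ and $T_3$ are bounded below by $p_0$ and differ by $O(f)$. In both cases the Kullback-Leibler divergence is $O(f^2)$, since it is at most the $\chi^2$ divergence. Revealing the rate of a class can only increase the divergence, so the chain rule gives

$$
\mathrm{KL}(P_{2,j}\,\|\,P_{3,j})\le Cjf^2\qquad(j\ge2).
$$

The expected number of sites that share their class with another site is at most $\min\{k,k^2/N\}$. Hence the divergence between the distributions of the whole alignment is at most $Cf^2\min\{k,k^2/N\}$.

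A method of accuracy $2/3$ requires total variation distance at least $1/3$ between these distributions. By Pinsker's inequality, their divergence must then be at least $2/9$. This forces both $k\ge cf^{-2}$ and $k\ge c\sqrt m/f$. □

**Note.** For DNA, the JC formula is $\Delta_{\rm JC}(\mathbf P)=-\frac34\ln\frac{\operatorname{tr}\mathbf P-1}3$. On exact matrices, the product rule therefore replaces the sum $\Delta_{\rm JC}(\mathbf P_{12})+\Delta_{\rm JC}(\mathbf P_{34})$ in FPM by $\Delta_{\rm JC}(\mathbf P_{12}\mathbf P_{34})$. This removes the inconsistency of the JC formula on the homogeneous K2P quartets of "type B" in [7], without estimating the transition-transversion ratio.

**Corollary 9.** *Fix $0<\alpha<\frac12$. As $m\to\infty$ through even values,*

$$
K_{\rm dist}(m,m^{-\alpha})=\Theta(m\log m),\qquad K_{\rm all}(m,m^{-\alpha})=\Theta(m^{1/2+\alpha}),
$$

*where the implied constants may also depend on $\alpha$.*

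*Proof.* Here $L=\alpha\ln m$, so $m^{1/L}=e^{1/\alpha}$. Also $f^{-2}\le\sqrt m/f\le m$. Apply Theorems 6 and 8. □

## Conclusions

The approach of [7] is to accept some deviation from additivity in return for lower noise. Theorem 3 shows how much such an exchange can achieve in symmetric homogeneous models, whatever the estimator. Theorem 6 shows that the same limitation governs quartet resolution from neutral distances, even when many of them are combined. Theorem 8 shows that the data themselves allow much more. The gap is present already at a fixed small $f$: the optimal sequence length grows as $\sqrt m$, whereas the exponent of $m$ for distance-based methods tends to $1$ as $f\to0$.

These are worst-case results about growing alphabets. We have not optimized the constants, and we draw no numerical conclusions for nucleotides, amino acids or codons. Three questions remain open here. The first is the exact constant in the exponent $1-\Theta(1/L)$. The second is whether the lower bounds persist under a fixed spectral gap, since substitutions between classes are negligible in our hard models. The third is whether order $\sqrt m$ sites still suffice, for fixed $f$, when the letter frequencies are unequal and unknown.

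## Appendix

### Proof of Lemma 5

For a fixed matrix $\mathbf B$, the sum $\sum_{x,y}\widehat{\mathbf P}_g(x,y)\mathbf B(x,y)$ is an average of $n$ independent copies of $m\mathbf B(X,Y)$, where $(X,Y)$ has distribution $\mathbf P_g/m$. Hence

$$
\mathbb E\Big(\sum_{x,y}\mathbf E_g(x,y)\mathbf B(x,y)\Big)^2\le\frac mn\sum_{x,y}\mathbf P_g(x,y)\mathbf B(x,y)^2. \tag{16}
$$

Expand $Z=\sum_SZ_S$, where $S\subseteq\{1,\dots,d\}$ is the set of factors from which $\mathbf E_g$ is chosen. The $\mathbf E_g$ are independent and centered. So $\mathbb EZ=Z_\emptyset$, and distinct terms are uncorrelated.

For $S=\{g_1<\dots<g_j\}$ with $j\ge1$, cyclic invariance of the trace gives

$$
Z_S=\tfrac1m\operatorname{tr}(\mathbf E_{g_1}\mathbf B_1\cdots\mathbf E_{g_j}\mathbf B_j).
$$

Each $\mathbf B_i$ is a possibly empty product of matrices $\mathbf H_g$, and $\prod_i\|\mathbf B_i\|\le\rho^{d-j}$. Let $\mathbf B_i^\circ$ be the matrix of squared entries of $\mathbf B_i$. Applying (16) to $\mathbf E_{g_1},\dots,\mathbf E_{g_j}$ in turn gives

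$$
\mathbb EZ_S^2\le\frac1{m^2}\Big(\frac mn\Big)^j\operatorname{tr}\big(\mathbf P_{g_1}\mathbf B_1^\circ\cdots\mathbf P_{g_j}\mathbf B_j^\circ\big).
$$

All matrices in this product are nonnegative. The rows of $\mathbf P_g$ sum to one, and those of $\mathbf B_i^\circ$ sum to at most $\|\mathbf B_i\|^2$. So the trace is at most $m\rho^{2(d-j)}$. Summing over nonempty $S$ gives the first inequality of the lemma. The second follows from the mean value theorem. □

### Strictly positive rates

The lower bounds remain valid if $\mathcal R_m$ is restricted to matrices whose off-diagonal entries are all positive. Such matrices are dense in $\mathcal R_m$, and the success probability of a fixed method is continuous in $\mathbf R$. So the accuracy of every method is unchanged, which settles Theorems 6 and 8.

For (2), carry out the construction with $(1+\kappa)/2$ in place of $\kappa$. Let $\mathbf J$ be the rate matrix whose off-diagonal entries all equal $1/(m-1)$. For small $\beta>0$, the matrix $\mathbf R(\mathbf r)+\beta\mathbf J$ belongs to the restricted set. Suppose that $\widehat\Delta$ satisfies (1) for this matrix, with slope $a$.

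Let $P_\beta$ be the distribution of the two sequences under this matrix at a time $t\in[t_0,t_1]$. Considering the event that no site undergoes a jump of $\beta\mathbf J$ shows that $P_\beta\ge wP_0$ pointwise, where $w=e^{-\beta t_1k}$. So under $P_0$ the variance of $\widehat\Delta$ is at most $a^2\sigma^2/w$. Also $\chi^2(P_0\|P_\beta)\le1/w-1$, so the two means differ by at most $a\sigma\sqrt{1/w-1}$.

For small enough $\beta$, condition (1) therefore holds for $\mathbf R(\mathbf r)$ with $(2\delta,2\sigma)$ in place of $(\delta,\sigma)$. The proof of (2) uses only these matrices, so only its constants change.
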